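# Zeros instead of Poles: Rank Thresholds for the DLRA-JMCO Filter with Accurate Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which rank the DLRA-JMCO filter of Kazashi, Marzouk, Nobile and Zoccolan needs in order to follow a signal for all times. We study the continuous-time, infinite-ensemble filter with small observation noise $\varepsilon$, for initial subspaces satisfying explicit open conditions.

Consider a detectable linear time-invariant system whose model noise has rank $r$ and is seen injectively by exactly $r$ sensors. Suppose that the noise-to-observation system has $z$ zeros in the right half-plane and none on the imaginary axis. We prove that the filter of rank $k\ge r$ is stable if and only if $k\ge r+z$. When it is stable, its long-time mean-square error exceeds the optimal one by $O(\varepsilon^2)$. Otherwise it diverges, and we find the limiting rate.

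For $k\le r$, if the $k$ dominant noise directions are spectrally separated and observed, we also find the limiting growth rate. In this range we prove a long-time error bound for Lipschitz drifts with contracting zero dynamics. Examples show that a rank equal to the number of unstable modes is neither necessary nor sufficient.

## 1 Introduction

In high-dimensional data assimilation the filtering covariance is too large to propagate. Dynamical low-rank approximation (DLRA) [4] replaces it by a matrix of rank $k$ whose range moves in time. The user has to choose $k$, and a poor choice can make the estimate leave the signal exponentially fast.

The usual rule is to count the unstable directions of the dynamics. Without model noise, the Kalman covariance collapses onto the unstable-neutral subspace [5, 6, 7]. With model noise, the rule is a theorem for the low-rank Kalman–Bucy filter whose basis follows the Oja flow [8, 9, 10]. Tsuzuki and Ohki [9, Theorem 3] consider controllable and observable systems, with the basis spanning the dominant invariant subspace of the drift. They show that this filter is stable exactly when $k$ is at least the number of unstable eigenvalues. Nobile and Trigo Trindade [11] derive the same equations from DLRA and prove Gronwall-type error bounds. Long-time accuracy of small ensembles is proved in [12, 13] with the help of covariance inflation, and [14] gives examples where SVD truncation of the covariance performs poorly.

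Kazashi, Marzouk, Nobile and Zoccolan [1] recently introduced the DLRA-JMCO filter. Its basis equation has an additional term, also found in [2, 3], which contains the model noise and the inverse Gramian. In their experiments this term markedly improves on [11]. We know of no long-time analysis of the resulting filter. *The question studied here is how many modes it needs.*

With accurate observations, the new term pulls the subspace onto the dominant noise directions. Stability is then decided by the zeros of the system, that is, by the dynamics that remain once these directions have been corrected.

In Section 3 we give a criterion for stability and divergence that does not require the covariance to converge. It recovers the usual rule when the model noise is weak. Section 4 contains the main result: the threshold $k\ge r+z$ for detectable linear systems with $r$ noise directions, $r$ sensors that see them, and no imaginary zeros. Section 5 treats ranks $k\le r$ with any sensors that see the $k$ dominant noise directions, and includes nonlinear drifts.

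Sections 4 and 5 require small observation noise and conditions on the initial subspace. These conditions hold for almost every subspace if $\min(k,r)=1$. For fully observed linear systems whose noise covariance is definite with simple spectrum, we cover almost every initial condition at every rank.

The examples of Section 6 show how far the answer is from the usual rule. One mode can track a signal all of whose $d$ modes are unstable. A stable signal can make the filter diverge at every rank below $d$. The set of successful ranks can be any prescribed set.

Several ingredients are classical. The role of zeros for the full Kalman–Bucy filter with small observation noise goes back to [15, 16]. Riccati inequalities, inertia theorems and indefinite Lyapunov forms come from [17, 18, 19]. Our nonlinear hypothesis is a form of the synchronization condition of Pecora and Carroll [20]. What is new is the analysis of the rank-constrained flow and the resulting thresholds. The proofs are collected in the appendices.

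## 2 Setting

The signal $X_t\in\mathbb R^d$ and the observation $Z_t\in\mathbb R^h$ satisfy

$$
dX_t=A(t,X_t)\,dt+Q^{1/2}dW_t,\qquad dZ_t=HX_t\,dt+\varepsilon\,dB_t . \tag{1}
$$

Here $W$, $B$ and $X_0\in L^2$ are independent, and $0<\varepsilon\le1$. The drift is continuous, and Lipschitz in $x$ uniformly in $t$. An observation covariance $\varepsilon^2R$ is reduced to (1) by replacing $H$ with $R^{-1/2}H$. We put $S=H^\top H$ and $r=\operatorname{rank}Q\ge1$.

### 2.1 The DLRA-JMCO filter

Fix $1\le k<d$. The filter of [1] is $X_t^{\rm DLRA}=m_t+U_t^\top Y_t$, where $U_t\in\mathbb R^{k\times d}$ has orthonormal rows and $Y_t$ is centered. Write $\mathbb E_Z$ for expectation given the observations, and set

$$
C_{Y_t}=\mathbb E_Z[Y_tY_t^\top],\qquad C_t=U_t^\top C_{Y_t}U_t,\qquad P_t=U_t^\top U_t,\qquad P_t^\perp=I-P_t .
$$

With $\mathring A_t=A(t,X_t^{\rm DLRA})-\mathbb E_Z[A(t,X_t^{\rm DLRA})]$ and independent Brownian motions $\widehat W,\widehat B$, the equations are

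$$
\begin{aligned}
dm_t&=\mathbb E_Z[A(t,X_t^{\rm DLRA})]\,dt+\varepsilon^{-2}C_tH^\top(dZ_t-Hm_t\,dt),\\
\dot U_t&=C_{Y_t}^{-1}\big(\mathbb E_Z[Y_t\mathring A_t^\top]+U_tQ\big)P_t^\perp,\\
dY_t&=\big(U_t\mathring A_t-\varepsilon^{-2}C_{Y_t}U_tSU_t^\top Y_t\big)dt+U_tQ^{1/2}d\widehat W_t-\varepsilon^{-1}C_{Y_t}U_tH^\top d\widehat B_t .
\end{aligned}\tag{2}
$$

The initial mean $m_0$ and the rank-$k$ covariance $C_0$ are deterministic and do not depend on $\varepsilon$. Deleting $U_tQ$ from the second line gives the filter of [11].

For nonlinear drifts we do not discuss existence. Our statements then apply to any global solution with continuous, invertible Gramian $C_{Y_t}$.

### 2.2 The linear case

For $A(t,x)=Ax$ the covariance is deterministic:

$$
\dot C_Y=UAU^\top C_Y+C_YUA^\top U^\top+UQU^\top-\varepsilon^{-2}C_YUSU^\top C_Y,\qquad \dot U=(UA^\top+C_Y^{-1}UQ)P^\perp .
$$

The first is a Riccati equation with bounded coefficients, so $C_Y$ stays positive definite and solutions are global. Equivalently,

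$$
\dot C_t=\mathcal R(C_t)-\Delta_t,\qquad \mathcal R(C)=AC+CA^\top+Q-\varepsilon^{-2}CSC,\qquad \Delta_t=P_t^\perp QP_t^\perp . \tag{3}
$$

We call $\Delta_t$ the *discarded noise*. Let $F_t=A-\varepsilon^{-2}C_tS$. The true error matrix $\mathcal E_t=\mathbb E[(X_t-m_t)(X_t-m_t)^\top]$ satisfies

$$
\dot{\mathcal E}=F\mathcal E+\mathcal EF^\top+Q+\varepsilon^{-2}CSC,\qquad \frac{d}{dt}(\mathcal E-C)=F(\mathcal E-C)+(\mathcal E-C)F^\top+\Delta . \tag{4}
$$

Let $\Phi(t,s)$ be the propagator of $\dot e=F_te$, and define exponents $\chi^-\le\chi^+$ by

$$
\chi^-=\liminf_{t\to\infty}\frac{\log|\Phi(t,0)|}{t},\qquad \chi^+=\inf\Big\{\lambda:\ \sup_{t\ge s\ge0}e^{-\lambda(t-s)}|\Phi(t,s)|<\infty\Big\}.
$$

The filter is *stable* if $\chi^+<0$ and *diverges* if $\chi^->0$. In the latter case the mean-square error grows exponentially as soon as $\mathcal E_s\succ0$ for one $s$.

Suppose that $X_0\sim\mathcal N(m_0,C_0)$, and let $(m_t^{\rm KB},\Sigma_t)$ be the Kalman–Bucy filter. The difference $\Sigma-C$ solves a Lyapunov equation with matrix $A-\frac12\varepsilon^{-2}(\Sigma+C)S$ and source $\Delta\succeq0$. Together with the orthogonality of conditional expectation, this gives

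$$
C_t\preceq\Sigma_t\preceq\mathcal E_t,\qquad \operatorname{Tr}(\mathcal E_t-\Sigma_t)=\mathbb E|m_t-m_t^{\rm KB}|^2 . \tag{5}
$$

In particular, $\mathcal E_1\succ0$ whenever $(A,Q^{1/2})$ is controllable.

### 2.3 Zeros and assumptions

Let $q_1\ge\dots\ge q_d$ be the eigenvalues of $Q$, and let $\ell=\min(k,r)$. Let $V_*\in\mathbb R^{d\times\ell}$ contain orthonormal eigenvectors for $q_1,\dots,q_\ell$, and put $P_*=V_*V_*^\top$.

**Assumption 1 (The dominant noise is observed).** One has $q_\ell>q_{\ell+1}$, and $HV_*$ is injective.

Under this assumption,

$$
\Pi=I-V_*(V_*^\top SV_*)^{-1}V_*^\top S
$$

is the projector onto $\mathcal N=\ker(V_*^\top S)$ along $\operatorname{Ran}V_*$. The *zeros* $\zeta_1,\dots,\zeta_{d-\ell}$ are the eigenvalues of $A_{\mathcal N}=\Pi A|_{\mathcal N}$, listed with multiplicity by decreasing real part. By the Schur complement formula,

$$
\prod_j(s-\zeta_j)=\det(sI-A)\,\frac{\det\big(V_*^\top S(sI-A)^{-1}V_*\big)}{\det(V_*^\top SV_*)} . \tag{6}
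$$

If $\ell=r=h$, then $\mathcal N=\ker H$, and these are the usual invariant zeros from the noise to the observation.

**Assumption 2 (Initial subspace).** With $\mathcal W_0=\operatorname{Ran}C_0\cap\ker H$,

$$
|P_0^\perp QP_0^\perp|<\lambda_\ell\big(P_{\mathcal W_0}^\perp QP_{\mathcal W_0}^\perp\big).
$$

By Cauchy interlacing, this forces $\operatorname{rank}(HU_0^\top)\ge\ell$. For $k\le r$ it says that $HU_0^\top$ is injective and $|\Delta_0|<q_k$.

In the settings of Sections 4 and 5, Assumption 2 is an open condition, and it holds whenever $\operatorname{Ran}C_0\supset\operatorname{Ran}V_*$. If $\ell=1$, it holds for almost every $C_0$. Indeed, for $k=1$ it reads $HU_0^\top\ne0$ and $U_0V_*\ne0$, while for $r=h=1$ it reads $HP_0V_*\neq0$.

### 2.4 Notation

We write $|\cdot|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Further, $\lambda_j$ is the $j$-th largest eigenvalue, $\sigma_{\min}(T)=\min_{|x|=1}|Tx|$, $C^+$ is the pseudo-inverse, and $P_{\mathcal W}^\perp$ is the orthogonal projector onto $\mathcal W^\perp$.

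Positive constants $c,K$, and those implicit in $O(\cdot)$, may depend on the system and on $C_0$, but not on $t$ or $\varepsilon$. "For small $\varepsilon$" refers to a threshold with the same dependence. Differential inequalities for norms and extreme eigenvalues hold almost everywhere. "Almost every $C_0$" refers to volume on the manifold of positive semidefinite matrices of rank $k$.

## 3 A criterion for stability and divergence

In this section and the next, the drift is linear. We do not know whether (3) converges to an equilibrium, so we compare $C_t$ with a fixed symmetric matrix, which may be indefinite.

**Proposition 3.1 (Inertia criterion).** *Let $(A,H)$ be detectable. Then $\sup_t|C_t|\le K$. Suppose that a symmetric matrix $\bar C$ and numbers $\lambda\ge0$, $\kappa>0$, $t_0\ge0$ satisfy*

$$
\mathcal R(\bar C)-2\lambda\bar C-\Delta_t\succeq\kappa I\qquad\text{for all }t\ge t_0. \tag{7}
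$$

*Define $\gamma>0$ by $2\gamma=\kappa/(|\bar C|+\sup_t|C_t|)$.*

1. *If $C_{t_0}\succeq\bar C$, then $\chi^+\le\lambda-\gamma$. If moreover $\lambda=0$, then*
$$\limsup_{t\to\infty}|\mathcal E_t-C_t|\le\frac1{2\gamma}\limsup_{t\to\infty}|\Delta_t| .$$
2. *If $\bar C$ has more than $k$ nonnegative eigenvalues, then $\chi^-\ge\lambda+\gamma$.*

*Proof.* See Appendix A. ∎

**Corollary 3.2 (Weak model noise).** *Let $(A,H)$ be detectable. Suppose that $A$ has $n_+$ eigenvalues in the open right half-plane and none on the imaginary axis. Take $\varepsilon=1$ and replace $Q$ by $\nu Q$. For small $\nu>0$, the filter diverges if $k<n_+$. It is stable if $\operatorname{Ran}C_0$ and the stable subspace of $A$ span $\mathbb R^d$, which holds for almost every $C_0$ when $k\ge n_+$.*

*Proof.* See Appendix A. ∎

After rescaling $C$ by $\varepsilon^{-2}$, equation (3) depends on $Q$ and $\varepsilon$ only through $Q/\varepsilon^2$. The usual rule therefore holds when this ratio is small. We now turn to large ratios.

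## 4 Ranks at or above the noise rank

Throughout this section $h=r\le k$. Assumption 1 then says that $HQH^\top$ is invertible. We first show that the subspace captures the noise in a short initial layer, whatever the other $k-r$ modes do.

**Lemma 4.1 (Initial layer).** *Let $h=r\le k$, let $(A,H)$ be detectable, and let Assumptions 1 and 2 hold. The matrix*

$$
D=C_0-C_0H^\top(HC_0H^\top)^{-1}HC_0
$$

*is positive semidefinite with range $\mathcal W_0$. There is $\tau_0>0$ such that, for small $\varepsilon$,*

$$
|C_{\varepsilon\tau}-D|\le K\varepsilon\tau^3\quad(\tau\ge\tau_0),\qquad |\Delta_t|^{1/2}\le K\big(e^{-ct/\varepsilon}+\varepsilon\big)\quad(t\ge0). \tag{8}
$$

*Proof.* See Appendix B. ∎

Put $\lambda_*=\max(0,\operatorname{Re}\zeta_{k-r+1})$. Let $\mathcal S\subset\ker H$ be the spectral subspace of $A_{\mathcal N}$ for the zeros with real part at most $\lambda_*$. Its codimension in $\ker H$ is at most $k-r$. Hence the transversality condition

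$$
\mathcal W_0+\mathcal S=\ker H \tag{9}
$$

holds on an open set of initial covariances of full measure.

**Theorem 4.2 (Rank threshold).** *Let $h=r\le k<d$, let $(A,H)$ be detectable, and let Assumptions 1, 2 and condition (9) hold. Suppose that $z$ zeros have positive real part and that none lies on the imaginary axis. Then, for small $\varepsilon$:*

1. *If $k\ge r+z$, the filter is stable with $\chi^+\le-c$, and*
$$\limsup_{t\to\infty}|\mathcal E_t-C_t|\le K\varepsilon^2,\qquad \liminf_{t\to\infty}\operatorname{Tr}C_t\ge c\varepsilon. \tag{10}$$
2. *If $k<r+z$, the filter diverges. Both $\chi^-$ and $\chi^+$ tend to $\operatorname{Re}\zeta_{k-r+1}>0$ as $\varepsilon\to0$.*

*Proof.* See Appendix B. ∎

Thus the noise occupies $r$ modes, and each further mode removes one unstable zero, starting with the most unstable.

**Remark 4.3 (Asymptotic optimality).** Let $X_0\sim\mathcal N(m_0,C_0)$ and $k\ge r+z$. By (5) and (10), both $|\Sigma_t-C_t|$ and $\mathbb E|m_t-m_t^{\rm KB}|^2$ are eventually $O(\varepsilon^2)$. The long-time mean-square error is therefore optimal up to a factor $1+O(\varepsilon)$.

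**Remark 4.4 (The residual does not detect divergence).** For a linear drift, the local error indicator of [1, Section 4] reduces in continuous time to $\|P_t^\perp Q^{1/2}\|_{\rm F}$. By (8), it is $O(\varepsilon)$ for $t\geq1$ in both cases of the theorem. It can be arbitrarily small while the error grows at a rate of order one.

## 5 Ranks up to the noise rank

Now let $k\le r$, with any number $h\ge k$ of sensors. In this range all modes are drawn to the noise.

**Lemma 5.1 (Freezing of the subspace).** *Let $k\le r$ and let Assumptions 1 and 2 hold. The drift may be nonlinear. For small $\varepsilon$, almost surely,*

$$
c\varepsilon I\preceq C_{Y_t}\preceq K\varepsilon I,\qquad |P_t-P_*|\le K\varepsilon\qquad\text{for all }t\ge1 . \tag{11}
$$

*Proof.* See Appendix C. ∎

### 5.1 The linear-drift case

**Theorem 5.2 (Limiting exponent).** *Let the drift be linear, let $k\le r$, and let Assumptions 1 and 2 hold. Then $\chi^-$ and $\chi^+$ tend to $\operatorname{Re}\zeta_1$ as $\varepsilon\to0$. In particular, for small $\varepsilon$ the filter is stable if $\operatorname{Re}\zeta_1<0$ and diverges if $\operatorname{Re}\zeta_1>0$. If $\operatorname{Re}\zeta_1<0$ and $k=r$, then (10) holds for small $\varepsilon$.*

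*Proof.* See Appendix C. ∎

For nondegenerate noise and full observation, Assumption 2 can be removed.

**Proposition 5.3 (Almost every initial condition).** *Let the drift be linear, let $H$ be injective, and let $Q$ be positive definite with simple eigenvalues. For every $\delta>0$ there is $\varepsilon_0>0$, independent of $C_0$, such that for each $\varepsilon\le\varepsilon_0$ and almost every $C_0$,*

$$
|\chi^\pm-\operatorname{Re}\zeta_1|\le\delta .
$$

*Proof.* See Appendix C. ∎

### 5.2 Nonlinear drifts

For a nonlinear drift, we replace stability of the zeros by contraction on $\mathcal N$.

**Theorem 5.4 (Long-time accuracy).** *Let $k\le r$ and let Assumptions 1 and 2 hold. Suppose that a symmetric matrix $M\succeq I$ and a number $\alpha>0$ satisfy*

$$
\eta^\top M\Pi\big(A(t,x+\eta)-A(t,x)\big)\le-\alpha\,\eta^\top M\eta\qquad\text{for all }t\ge0,\ x\in\mathbb R^d,\ \eta\in\mathcal N. \tag{12}
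$$

*Then, for small $\varepsilon$, every global solution of (2) satisfies*

$$
\limsup_{t\to\infty}\mathbb E|X_t-m_t|^2\le\frac{2|M||\Pi|^2}{\alpha}\sum_{j>k}q_j+K\varepsilon .
$$

*Proof.* See Appendix C. ∎

**Remark 5.5 (Comparison with inflation).** Condition (12) plays the part of the squeezing property in [13]. There, artificial noise is added in the observed directions to make the gain large. Here the filter is unmodified, and its basis equation finds the directions in which the model noise has this effect.

## 6 Examples

### 6.1 Linear problem: one source and one sensor

Let $d\ge2$, $b=(1,\dots,1)^\top$ and $Q=bb^\top$. Take $A_\pm=\pm\operatorname{diag}(1,\dots,d)$, and define row vectors $H_\pm$ by the partial fraction expansions

$$
H_+(sI-A_+)^{-1}b=\frac{(s+1)^{d-1}}{\prod_{j=1}^d(s-j)},\qquad H_-(sI-A_-)^{-1}b=\frac{(s-1)^{d-1}}{\prod_{j=1}^d(s+j)} .
$$

Both systems are controllable and observable, and $H_\pm b=1$. By (6), all zeros equal $-1$ in the first system and $+1$ in the second, so (9) is automatic. Theorem 4.2 applies to every $C_0$ with $H_\pm P_0b\ne0$. For small $\varepsilon$ it gives the following.

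- The signal with drift $A_+$ has $d$ unstable modes. The JMCO filter is stable and asymptotically optimal at every rank, including $k=1$. The filter of [9] is unstable at every rank $k<d$.
- The signal with drift $A_-$ is exponentially stable, so ignoring the data gives a bounded error. The JMCO filter diverges at every rank $k<d$, with exponent tending to $1$. The filter of [9] is stable at every rank.

### 6.2 Linear problem: any set of successful ranks

Let $H=I$ and $Q=\operatorname{diag}(q_1,\dots,q_d)$ with $q_1>\dots>q_d>0$. Then $A_{\mathcal N}$ is the trailing principal submatrix of $A$ of size $d-k$.

The spectra of these submatrices can be prescribed freely [21]. To see this, take real monic polynomials $p_j$ of degree $j$, for $0\le j\le d$. Let $A$ represent multiplication by $s$ on $\mathbb R[s]/(p_d)$ in the basis $p_{d-1},\dots,p_0$. Its trailing $j\times j$ block represents multiplication by $s$ on $\mathbb R[s]/(p_j)$, so it has characteristic polynomial $p_j$.

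Given $\mathcal I\subset\{1,\dots,d-1\}$, choose $p_{d-k}=(s+1)^{d-k}$ for $k\in\mathcal I$, and $p_{d-k}=(s-1)^{d-k}$ for the other ranks. By Proposition 5.3, for small $\varepsilon$ and almost every $C_0$, *the filter is stable if $k\in\mathcal I$ and diverges otherwise*. The characteristic polynomial $p_d$ of $A$ is still arbitrary. In particular, adding a mode can destroy stability even when the whole state is observed.

### 6.3 Nonlinear problem: Lorenz '63

Let $\varphi$ clip its argument to $[-L_0,L_0]$, with $L_0$ as large as desired. The Lipschitz drift

$$
A(x)=\big(\sigma(x_2-x_1),\ \ \rho x_1-x_2-\varphi(x_1)\varphi(x_3),\ \ \varphi(x_1)\varphi(x_2)-\beta x_3\big)^\top
$$

agrees with the Lorenz field on $[-L_0,L_0]^3$.

Take $Q=\operatorname{diag}(0,1,0)$, observe only $x_2$, and let $k=1$. Then $\mathcal N=\{\eta_2=0\}$. For $M=\operatorname{diag}(\mu,1,1)$, the left side of (12) is at most

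$$
-\mu\sigma\eta_1^2+L_0|\eta_1\eta_3|-\beta\eta_3^2 .
$$

Hence (12) holds for large $\mu$. If the second entry of $U_0$ is nonzero, the rank-one filter has long-time mean-square error $O(\varepsilon)$.

With $Q=\operatorname{diag}(0,1,1)$, $H=I$ and $k=2$, condition (12) holds with $M=I$ and $\alpha=\sigma$. Under Assumption 2 the error is again $O(\varepsilon)$. This is an additive-noise analogue of the rank-two experiment in [1, Section 6.2], whose multiplicative noise we do not cover.

## 7 Conclusion and Perspectives

The noise term in the JMCO basis equation changes the rank that the filter needs. Under the stated assumptions, the threshold is the number of unstable eigenvalues when the model noise is weak. With accurate observations and $k\ge r=h$, it is the noise rank plus the number of unstable zeros. For $k\le\min(r,h)$, stability is governed by the zeros attached to the $k$ dominant noise directions.

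Several cases remain open: ranks $k>\min(r,h)$ with $r\ne h$, noise that is not directly observed, and initial subspaces outside Assumption 2 beyond the setting of Proposition 5.3. We have not tracked how small $\varepsilon$ must be in terms of $d$. Finite ensembles, discrete observations and the enriched filter of [1] are not treated. It would be useful to know whether the enrichment removes the divergence found here.

## A Proofs concerning the inertia criterion

**Proof of Proposition 3.1.** Choose $L$ such that $A-LH$ is Hurwitz. Expanding

$$
(\varepsilon^{-1}CH^\top-\varepsilon L)(\varepsilon^{-1}CH^\top-\varepsilon L)^\top\succeq0
$$

and using (3), we get

$$
\dot C\preceq(A-LH)C+C(A-LH)^\top+Q+LL^\top .
$$

Hence $\sup_t|C_t|\le K$. In particular, $F_t$ is bounded for each fixed $\varepsilon$.

Put $\Xi_t=C_t-\bar C$. Since $\mathcal R(\bar C)=\mathcal R(C)-F\Xi-\Xi F^\top-\varepsilon^{-2}\Xi S\Xi$, condition (7) gives

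$$
\dot\Xi-(F-\lambda I)\Xi-\Xi(F-\lambda I)^\top=\mathcal R(\bar C)-2\lambda\bar C-\Delta+2\lambda C+\varepsilon^{-2}\Xi S\Xi\succeq\kappa I .
$$

Fix $t\ge t_0+1$ and a unit vector $p$. For $s\in[t_0,t]$, set $p_s=e^{-\lambda(t-s)}\Phi(t,s)^\top p$ and $\phi(s)=p_s^\top\Xi_sp_s$. Then $\dot p_s=-(F_s-\lambda I)^\top p_s$, so

$$
\dot\phi\ge\kappa|p_s|^2\ge2\gamma|\phi| . \tag{13}
$$

Because $F$ is bounded, $|p_s|$ varies by at most a fixed factor, depending on $\varepsilon$, over any interval of length one.

*Part 1.* Here $\phi(t_0)\ge0$. By (13),

$$
0\le\phi(s)\le e^{-2\gamma(t-s)}\phi(t),\qquad \phi(t)\le\kappa/(2\gamma).
$$

For $s\le t-1$ we also have $\kappa\int_s^{s+1}|p_u|^2du\le\phi(s+1)$. Therefore $|p_s|\le K_\varepsilon e^{-\gamma(t-s)}$, uniformly in $t$ and $p$. This proves $\chi^+\le\lambda-\gamma$.

Integrating (13) also gives $\int_{t_0}^t|p_s|^2ds\le1/(2\gamma)$. If $\lambda=0$, variation of constants in (4) yields, for $t_0\le t_1\le t$,

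$$
|p^\top(\mathcal E_t-C_t)p|\le|p_{t_1}|^2\,|\mathcal E_{t_1}-C_{t_1}|+\frac1{2\gamma}\sup_{s\ge t_1}|\Delta_s| .
$$

Take the supremum over $p$, let $t\to\infty$, and then let $t_1\to\infty$.

*Part 2.* The kernel of $C_t$ has codimension $k$, so it contains a unit vector $p$ with $p^\top\bar Cp\ge0$. For this vector $\phi(t)\le0$. The first inequality in (13) gives $\phi(t-1)\le-c_\varepsilon$, with $c_\varepsilon>0$ independent of $t$. The second then gives

$$
-\phi(t_0)\ge c_\varepsilon e^{2\gamma(t-1-t_0)} .
$$

Since $|\phi(t_0)|\le|\Xi_{t_0}|\,e^{-2\lambda(t-t_0)}|\Phi(t,t_0)|^2$, we conclude that $\chi^-\ge\lambda+\gamma$. ∎

The matrices $\bar C$ will come from the following version of the inertia theorem.

**Lemma A.1.** *Let a real matrix $N$ have $n$ eigenvalues with real part greater than $\lambda$ and none with real part $\lambda$. There is a nonsingular symmetric $\Theta$ with exactly $n$ positive eigenvalues such that*

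$$
(N-\lambda I)\Theta+\Theta(N-\lambda I)^\top\succ0 .
$$

*Suppose in addition that $D\succeq0$, and that $\operatorname{Ran}D$ and the spectral subspace for real parts below $\lambda$ span the whole space. Then $\Theta$ can be chosen so that $D-\delta\Theta\succ0$ for all small $\delta>0$.*

*Proof.* Change basis, transforming $\Theta$ and $D$ by congruence, so that $N-\lambda I=\operatorname{diag}(N_+,N_-)$ with $-N_+$ and $N_-$ Hurwitz. Let $\Theta_\pm\succ0$ solve $N_\pm\Theta_\pm+\Theta_\pm N_\pm^\top=\pm I$. For every $\mu>0$, the matrix $\Theta=\operatorname{diag}(\Theta_+,-\mu\Theta_-)$ has the first property.

The spanning condition says that $\ker D$ contains no nonzero vector $(p_+,0)$. Thus $|p_+|\le K|p_-|$ on $\ker D$, and $\Theta$ is negative definite there for large $\mu$. In the splitting $\ker D\oplus\operatorname{Ran}D$, the diagonal blocks of $D-\delta\Theta$ are then bounded below by $c\delta I$ and $cI$, while the off-diagonal block is $O(\delta)$. A Schur complement finishes the proof. ∎

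**Proof of Corollary 3.2.** Apply Lemma A.1 with $N=A$ and $\lambda=0$, taking $D=C_0$ for the stability claim. For a small fixed $\delta$, the matrix $\bar C=\delta\Theta$ satisfies

$$
\mathcal R(\bar C)\succeq\delta(A\Theta+\Theta A^\top)-\delta^2\Theta S\Theta\succeq2\kappa I
$$

with $\kappa>0$ independent of $\nu$. Since $|\Delta_t|\le\nu|Q|$, condition (7) holds with $t_0=0$ for small $\nu$. Both claims follow from Proposition 3.1. ∎

## B Proofs concerning ranks at or above the noise rank

**Proof of Lemma 4.1.** By Assumption 2, $HC_0H^\top$ is invertible. We have $D=C_0^{1/2}P'C_0^{1/2}$, where $P'$ is the orthogonal projector onto $\ker(HC_0^{1/2})$. Hence $D\succeq0$ and $\operatorname{Ran}D=\mathcal W_0$.

Since $C$ is bounded, (3) reads $\dot C=-\varepsilon^{-2}CSC+\Upsilon_t$ with $|\Upsilon_t|\le K$. Thus $x=|HCH^\top|$ satisfies $\dot x\le K-\varepsilon^{-2}x^2$. Comparison with $\sqrt K\varepsilon+\varepsilon^2/t$ gives

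$$
|HC_tH^\top|\le K\varepsilon+\varepsilon^2/t . \tag{14}
$$

*The covariance in the layer.* The solution of $\dot{\widehat C}=-\varepsilon^{-2}\widehat CS\widehat C$ starting from $C_0$ is

$$
\widehat C_t=(I+\varepsilon^{-2}tC_0S)^{-1}C_0=C_0-C_0H^\top\big(\varepsilon^2t^{-1}I+HC_0H^\top\big)^{-1}HC_0=D+O(\varepsilon^2/t).
$$

The propagator of $-\varepsilon^{-2}\widehat C_tS$ is

$$
\Psi(t,s)=(I+\varepsilon^{-2}tC_0S)^{-1}(I+\varepsilon^{-2}sC_0S).
$$

The matrix $C_0S$ vanishes on $\ker H$, and on the complement $\operatorname{Ran}(C_0H^\top)$ it is similar to $HC_0H^\top$. It is therefore diagonalizable with nonnegative eigenvalues, and $|\Psi(t,s)|\le K$ for $0\le s\le t$.

The difference $E=C-\widehat C$ satisfies

$$
E_t=\int_0^t\Psi(t,s)\big(\Upsilon_s-\varepsilon^{-2}E_sSE_s\big)\Psi(t,s)^\top ds .
$$

Dropping the negative term gives $E_t\preceq KtI$ for all $t$. Also $|E_t|\le Kt+K\varepsilon^{-2}\int_0^t|E_s|^2ds$. By continuity, $|E_t|\le2Kt$ for $t\le\varepsilon\tau_0$, where $\tau_0$ is a small constant. Consequently,

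$$
C_{\varepsilon\tau_0}=D+O(\varepsilon),\qquad C_{\varepsilon\tau}\preceq D+K\varepsilon\tau I\quad(\tau\ge\tau_0). \tag{15}
$$

Next,

$$
\frac d{dt}(CH^\top)=-\varepsilon^{-2}(CH^\top)(HCH^\top)+\Upsilon H^\top,
$$

so $\frac d{dt}\|CH^\top\|_{\rm F}\le K$. Since $DH^\top=0$, we get $|C_{\varepsilon\tau}H^\top|\le K\varepsilon\tau$ for $\tau\ge\tau_0$. Hence $|\dot C|\le K\tau^2$ at time $\varepsilon\tau$, and integration proves the first bound in (8).

*Capture of the noise.* Write $Q=GG^\top$ with $G\in\mathbb R^{d\times r}$. Put

$$
G_\perp=P^\perp G,\qquad \varrho=|G_\perp|=|\Delta|^{1/2},\qquad \Gamma=G^\top C^+G\succeq0 .
$$

The derivative $\dot P$ is the sum of $P^\perp(AP+QC^+)$ and its transpose. Therefore

$$
\frac d{dt}(G_\perp^\top G_\perp)=-G_\perp^\top G_\perp\Gamma-\Gamma G_\perp^\top G_\perp-G_\perp^\top APG-G^\top PA^\top G_\perp .
$$

Test this identity with a leading eigenvector of $G_\perp^\top G_\perp$. With a prime denoting the derivative in $\tau=t/\varepsilon$, we obtain

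$$
\varrho'\le-\varepsilon\lambda_{\min}(\Gamma)\varrho+K\varepsilon . \tag{16}
$$

For any matrix $T$ with $d$ columns, $TG-TG_\perp=TPG=TC^{1/2}(C^+)^{1/2}G$. It follows that

$$
|TCT^\top|\,\lambda_{\min}(\Gamma)\ge\big(\sigma_{\min}(TG)-|T|\varrho\big)_+^2 . \tag{17}
$$

First take $T=P_{\mathcal W_0}^\perp$. Assumption 2 says that $\varrho(0)<\sigma_{\min}(TG)$, and (16) gives $\varrho(\tau)\le\varrho(0)+K\varepsilon\tau$. By (15), $|TCT^\top|\le K\varepsilon\tau$ for $\tau\ge\tau_0$. Hence, for any fixed $\tau_1>\tau_0$ and small $\varepsilon$,

$$
\varrho'\le-c\varrho/\tau+K\varepsilon\quad\text{on }[\tau_0,\tau_1],
$$

with $c$ independent of $\tau_1$. Thus $\varrho(\tau_1)\le|G|(\tau_0/\tau_1)^c+K\varepsilon\tau_1$. Fix $\tau_1$ so that, for small $\varepsilon$, this is less than $\varrho_*=\sigma_{\min}(HG)/(2|H|)$.

Now take $T=H$ in (17) and use (14). For $\tau\ge\tau_1$, and as long as $\varrho\le\varrho_*$, we get $\varrho'\le-c\varrho+K\varepsilon$. For small $\varepsilon$ this inequality preserves $\varrho\le\varrho_*$, so it holds for all $\tau\ge\tau_1$. The second bound in (8) follows. ∎

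**Proof of Theorem 4.2.** Use the coordinates $x\mapsto(Hx,\Pi x)\in\mathbb R^r\times\mathcal N$. Covariances transform by congruence, which preserves inertia and changes norms only by constants. In these coordinates,

$$
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{\mathcal N}\end{pmatrix},\quad Q=\begin{pmatrix}Q_1&0\\0&0\end{pmatrix},\quad S=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad D=\begin{pmatrix}0&0\\0&D_0\end{pmatrix},
$$

where $Q_1\succ0$ and $\operatorname{Ran}D_0=\mathcal W_0$.

*The comparison matrices.* Fix $\lambda\ge0$ that is not the real part of a zero, and let $n$ be the number of zeros with real part greater than $\lambda$. Take $\Theta$ from Lemma A.1 for $N=A_{\mathcal N}$. Let $\theta_*=(\lambda_{\min}(Q_1)/2)^{1/2}$, and define

$$
\bar C_\theta=\operatorname{diag}(-\varepsilon\theta I,\ \delta\Theta),\qquad\theta\in\{0,\theta_*\}.
$$

Direct computation gives

$$
\mathcal R(\bar C_\theta)-2\lambda\bar C_\theta=\begin{pmatrix}Q_1-\theta^2I&\delta A_{12}\Theta\\ \delta\Theta A_{12}^\top&\delta\big[(A_{\mathcal N}-\lambda I)\Theta+\Theta(A_{\mathcal N}-\lambda I)^\top\big]\end{pmatrix}+O(\varepsilon).
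$$

For a small fixed $\delta>0$, the displayed block matrix is positive definite, and it does not depend on $\varepsilon$. By (8), there are constants $\kappa>0$ and $\tau_2\ge\tau_0$ such that (7) holds with $t_0=\varepsilon\tau_2$, for both values of $\theta$ and all small $\varepsilon$. The resulting $\gamma$ is bounded below independently of $\varepsilon$.

*Lower bound.* Suppose that $k<r+z$ and $0\le\lambda<\lambda_*$. Then $n\ge k-r+1$. The matrix $\bar C_\theta$ with $\theta=0$ has $r+n>k$ nonnegative eigenvalues. Proposition 3.1(2) gives $\chi^->\lambda$ for small $\varepsilon$.

*Upper bound.* Suppose that $\lambda\ge\lambda_*$. By (9) and Lemma A.1, we may choose $\Theta$ and $\delta$ so that also $D_0-\delta\Theta\succ0$. By (8), the matrix $C_{t_0}-\bar C_{\theta_*}$ then has

- first diagonal block at least $\varepsilon\theta_*I$,
- off-diagonal block $O(\varepsilon)$,
- second diagonal block $D_0-\delta\Theta+O(\varepsilon)$.

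Its Schur complement is $D_0-\delta\Theta+O(\varepsilon)$, so it is positive definite for small $\varepsilon$. Proposition 3.1(1) gives $\chi^+\le\lambda-\gamma$.

*Conclusion.* If $k<r+z$, let $\lambda$ approach $\lambda_*$ from both sides. This proves part 2.

If $k\ge r+z$, then $\lambda_*=0$, and $\lambda=0$ is admissible in the upper bound. This gives $\chi^+\le-c$. Since $\limsup_t|\Delta_t|\le K\varepsilon^2$, it also gives the first bound in (10).

Finally, put $x=\operatorname{Tr}(HCH^\top)$. As $|CH^\top|\le K\sqrt x$, equation (3) yields

$$
\dot x\ge\operatorname{Tr}Q_1-K|\Delta|-K\sqrt x-\varepsilon^{-2}x^2 .
$$

Hence $\liminf_tx\ge c\varepsilon$, which is the second bound in (10). ∎

## C Proofs concerning ranks up to the noise rank

**Proof of Lemma 5.1.** Put $V=U^\top$, $J=\varepsilon C_Y^{-1}$ and $\mathcal A=\mathbb E_Z[\mathring AY^\top]C_Y^{-1}$. The Lipschitz property gives $\mathbb E_Z|\mathring A|^2\le K\operatorname{Tr}C_Y$. By Cauchy–Schwarz,

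$$
|\mathcal A|\le K\sqrt{\operatorname{cond}J},\qquad \operatorname{cond}J=|J|\,|J^{-1}| .
$$

In the time $\tau=t/\varepsilon$, equations (2) and Itô's formula give

$$
V'=P^\perp(QVJ+\varepsilon\mathcal A),\qquad J'=V^\top SV-JV^\top QVJ-\varepsilon\big(JV^\top\mathcal A+\mathcal A^\top VJ\big). \tag{18}
$$

Let $f=\operatorname{Tr}((P_*-P)Q)$ and $g=\|P^\perp QP\|_{\rm F}$. Since $f'=-2\operatorname{Tr}(V^\top QV')$,

$$
f'\le-2\lambda_{\min}(J)\,g^2+K\varepsilon|\mathcal A|\,g . \tag{19}
$$

Because $q_k>q_{k+1}$, the function $f$ is nonnegative and vanishes only at $P_*$. Near $P_*$, write $\operatorname{Ran}P$ as the graph of a matrix $(\omega_{ji})_{j>k\ge i}$ in an eigenbasis of $Q$. To leading order,

$$
f=\sum(q_i-q_j)\omega_{ji}^2,\qquad g^2=\sum(q_i-q_j)^2\omega_{ji}^2 .
$$

We can therefore fix $f_*>0$ such that, on $\{f\le f_*\}$, the quantities $f$, $g^2$ and $|P-P_*|^2$ are comparable. By Assumption 1, we can also arrange that $V^\top QV\succeq cI$ and $V^\top SV\succeq cI$ there.

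*The limit system.* Consider (18) with $\varepsilon=0$, $V(0)=U_0^\top$ and $J(0)=0$. By Assumption 2, $J'(0)\succ0$. While $J\succ0$, we have $J'\preceq|S|I$ and $(J^{-1})'\preceq q_1I$. Thus the solution is global, $J\succ0$ for $\tau>0$, and $J\succeq c\tau^{-1}I$ for $\tau\ge1$.

For $x\in\operatorname{Ran}P^\perp$,

$$
x^\top\Delta'x=-2x^\top QVJV^\top Qx\le0 .
$$

Hence $|\Delta|$ is nonincreasing, and $P$ stays in the compact set $\{|P^\perp QP^\perp|\le|\Delta_0|\}$. If $g=0$ at a point of this set, then $\operatorname{Ran}P$ is $Q$-invariant, and $|\Delta_0|<q_k$ forces $P=P_*$. By compactness, $g^2\ge cf$ on this set. Now (19) gives $f'\le-cf/\tau$ for $\tau\ge1$, so $f(\tau_1)<f_*$ for some $\tau_1\geq1$.

*A trapping region.* Choose $a>0$ so small that the limit solution at time $\tau_1$ is in the interior of

$$
\mathcal T=\{f\le f_*,\ aI\preceq J\preceq a^{-1}I\}.
$$

On $\mathcal T$ we have $|\mathcal A|\le K$. If $x$ is a unit eigenvector of $J$ with eigenvalue $\mu$, then

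$$
x^\top J'x=x^\top V^\top SVx-\mu^2x^\top V^\top QVx+O(\varepsilon).
$$

For small $a$, and then small $\varepsilon$, this is positive at $\mu=a$ and negative at $\mu=1/a$. Moreover, (19) becomes $f'\le-cf+K\varepsilon\sqrt f$. Thus $\mathcal T$ is forward invariant. A solution lying in $\mathcal T$ at time $\tau_1$ satisfies $\sqrt f\le K(e^{-c(\tau-\tau_1)}+\varepsilon)$ afterwards, which gives (11).

*Entry into the region.* As long as $\operatorname{cond}J\le1/\varepsilon$, we have $\varepsilon|\mathcal A|\le K\sqrt\varepsilon$. Gronwall's lemma then keeps the solution within $K\sqrt\varepsilon$ of the limit solution, for $\tau\le\tau_1$.

On a short fixed initial interval, this implies $cI\preceq J'\preceq KI$. Since $J(0)=\varepsilon C_{Y_0}^{-1}$, all eigenvalues of $J$ are comparable to $\varepsilon+\tau$ there. On the rest of $[0,\tau_1]$, the limit matrix $J$ is uniformly positive definite. In both ranges $\operatorname{cond}J\le K$, so for small $\varepsilon$ the value $1/\varepsilon$ is never reached. The solution therefore lies in $\mathcal T$ at time $\tau_1$. ∎

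**Estimates for the gain.** Split any vector as $e=\xi+\eta$ with $\eta=\Pi e$. Then $P_*S\eta=0$ and $\Pi P_*=0$. By Assumption 1, both $|H\xi|$ and $|P_*S\xi|$ are comparable to $|\xi|$.

Put $\Lambda=\varepsilon^{-2}CS$ and assume (11). Then

$$
\xi^\top S\Lambda\xi\ge c\varepsilon^{-1}|PS\xi|^2,\qquad \Lambda\eta=\varepsilon^{-2}C(P-P_*)S\eta,\qquad \Pi C=\Pi(P-P_*)C .
$$

For small $\varepsilon$, these relations give

$$
\xi^\top S\Lambda e\ge\frac c\varepsilon|\xi|^2-K|\xi||\eta|,\qquad |\Pi\Lambda e|\le K|\xi|+K\varepsilon|\eta|,\qquad |\Pi C|\le K\varepsilon^2 . \tag{20}
$$

Since $\xi^\top S\Pi=0$, the gradient of $e\mapsto|H\xi|^2$ is $2S\xi$.

**Proof of Theorem 5.2.** Let $\lambda\in\mathbb R$ differ from the real parts of the zeros. Apply Lemma A.1 to $A_{\mathcal N}^\top$ and put $M=-\Theta$. Then

$$
2\eta^\top M(A_{\mathcal N}-\lambda I)\eta\le-c|\eta|^2\qquad\text{on }\mathcal N .
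$$

Define $\mathcal L(e)=|H\xi|^2+\eta^\top M\eta$. Along $\dot e=(A-\Lambda)e$, for $t\ge1$ and small $\varepsilon$, the bounds (20) give

$$
\dot{\mathcal L}-2\lambda\mathcal L\le-\frac c\varepsilon|\xi|^2+K|\xi|(|\xi|+|\eta|)-(c-K\varepsilon)|\eta|^2\le0 .
$$

If $\lambda>\operatorname{Re}\zeta_1$, the form $\mathcal L$ is positive definite. Hence $|\Phi(t,s)|\le Ke^{\lambda(t-s)}$ for $t\ge s\ge1$, and $\chi^+\le\lambda$.

If $\lambda<\operatorname{Re}\zeta_1$, choose a solution with $\mathcal L=-1$ at time $1$. Then $\mathcal L\le-e^{2\lambda(t-1)}$ afterwards, so $\chi^-\ge\lambda$. This proves the convergence of both exponents.

If $k=r$, then $|\Delta_t|=|(P_*-P_t)Q^{1/2}|^2\le K\varepsilon^2$ for $t\ge1$. When $\operatorname{Re}\zeta_1<0$, we insert the bound on $\Phi$ with some $\lambda<0$ into (4). This gives the first inequality in (10), and (11) gives the second. ∎

**Proof of Proposition 5.3.** In this proof the constants do not depend on $C_0$. Here $\mathcal A=AV$ is bounded, and $Q,S\succ0$. Testing (18) with the extreme eigenvectors of $J$ shows that every solution eventually satisfies $aI\preceq J\preceq a^{-1}I$, for a small fixed $a$.

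It suffices to prove that almost every solution later reaches $\{f\le f_*\}$. It then lies in $\mathcal T$, the bounds (11) hold from some time on, and the proof of Theorem 5.2 applies.

*Every subspace settles near an invariant one.* The function $g$ vanishes exactly at the spectral projectors $P_\pi=V_\pi V_\pi^\top$ of $Q$, indexed by the $k$-element sets $\pi\subset\{1,\dots,d\}$. Take disjoint outer balls of radius $\varrho$ around them, and inner balls of radius $\varrho_1\le\varrho/2$.

For small $\varepsilon$, (19) gives $f'\le-cg^2$ outside the inner balls, so no trajectory stays there forever. Since $|P'|\le K$, a passage from an inner ball to the boundary of its outer ball lowers $f$ by at least some $c_\varrho>0$ independent of $\varrho_1$. Choose $\varrho_1$ so that $f$ oscillates by at most $c_\varrho/2$ on each inner ball.

Each cycle of visiting an inner ball, leaving its outer ball and reaching an inner ball again now lowers $f$ by at least $c_\varrho/2$. As $f\ge0$, there are finitely many cycles. Thus $P$ eventually stays within $\varrho$ of one $P_\pi$.

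*The covariance settles too.* Put $Q_\pi=V_\pi^\top QV_\pi$, $S_\pi=V_\pi^\top SV_\pi$ and $\Omega=\varepsilon^{-1}V_\pi^\top CV_\pi$. By (3),

$$
\Omega'=Q_\pi-\Omega S_\pi\Omega+O(\varrho+\varepsilon).
$$

Let $\Omega_\pi\succ0$ solve $\Omega_\pi S_\pi\Omega_\pi=Q_\pi$, and set

$$
E=S_\pi^{1/2}(\Omega-\Omega_\pi)S_\pi^{1/2},\qquad N=\tfrac12S_\pi^{1/2}(\Omega+\Omega_\pi)S_\pi^{1/2}\succeq cI .
$$

Then $E'=-NE-EN+O(\varrho+\varepsilon)$. Hence $\widetilde C=C/\varepsilon$ eventually stays within $K(\varrho+\varepsilon)$ of $V_\pi\Omega_\pi V_\pi^\top$.

*The other equilibria are unstable.* On the rank-$k$ manifold, $\widetilde C$ solves

$$
\widetilde C'=Q-P^\perp QP^\perp-\widetilde CS\widetilde C+\varepsilon(A\widetilde C+\widetilde CA^\top).
$$

For $\varepsilon=0$, the point $V_\pi\Omega_\pi V_\pi^\top$ is an equilibrium, and its linearization is block triangular in $(P,\Omega)$. The $\Omega$-block is stable by the preceding computation. By (18), the $P$-block multiplies the row $j\notin\pi$ of a perturbation of $V_\pi$ by $(q_jI-Q_\pi)\Omega_\pi^{-1}$. This matrix has real eigenvalues with the signs of $q_j-q_i$, $i\in\pi$. The equilibrium is therefore hyperbolic, and it has an unstable direction unless $P_\pi=P_*$.

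We use the stable manifold theorem with a parameter ([22, Theorem III.7], with $\varepsilon$ adjoined as a variable). It provides a neighbourhood of a hyperbolic equilibrium with the following property for all small $\varepsilon$: the points whose forward orbits remain in it lie on a $C^1$ submanifold whose codimension is the number of unstable eigenvalues.

Choose $\varrho$ and $\varepsilon$ so small that the sets of radius $K(\varrho+\varepsilon)$ lie in these neighbourhoods, and that $f\le f_*$ on the outer ball around $P_*$. The initial conditions that settle near some $P_\pi\ne P_*$ then lie in countably many preimages of null sets under time-$n$ maps. These maps are local diffeomorphisms, so the union is null. ∎

**Proof of Theorem 5.4.** The error $e=X-m=\xi+\eta$ satisfies

$$
de=\big(A(t,m+\eta)-A(t,m)+\omega-\Lambda e\big)dt+Q^{1/2}dW-\varepsilon^{-1}CH^\top dB,
$$

where

$$
\omega=A(t,X)-A(t,m+\eta)+A(t,m)-\mathbb E_Z[A(t,X^{\rm DLRA})],\qquad |\omega|\le K\big(|\xi|+\sqrt{\operatorname{Tr}C}\big).
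$$

Since $\frac d{dt}\operatorname{Tr}C\le K\operatorname{Tr}C+\operatorname{Tr}Q$, the matrix $C$ has a deterministic bound on finite intervals. Thus $e$ has locally bounded second moments, and we may take expectations in Itô's formula.

Put $u=\mathbb E|H\xi|^2$, $v=\mathbb E[\eta^\top M\eta]$ and $\vartheta=\operatorname{Tr}(M\Pi Q\Pi^\top)$. For $t\ge1$, relations (11), (12) and (20) give

$$
\begin{aligned}
\dot u&\le\mathbb E\Big[-\frac c\varepsilon|\xi|^2+K|\xi|\big(|\xi|+|\eta|+\sqrt\varepsilon\big)\Big]+K,\\
\dot v&\le-2\alpha v+K\,\mathbb E\Big[|\eta|\big(|\xi|+\sqrt\varepsilon+\varepsilon|\eta|\big)\Big]+\vartheta+K\varepsilon^2 .
\end{aligned}
$$

By Young's inequality, for small $\varepsilon$,

$$
\dot u\le-\frac c\varepsilon u+K\varepsilon v+K,\qquad \dot v\le-\frac32\alpha v+Ku+\vartheta+K\varepsilon .
$$

For a large fixed $K_1$ and small $\varepsilon$, the sum $w=v+K_1\varepsilon u$ satisfies $\dot w\le-\alpha w+\vartheta+K\varepsilon$. Hence $\limsup_tv\le\vartheta/\alpha+K\varepsilon$. The inequality for $u$ then gives $\limsup_tu\le K\varepsilon$.

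Finally, $\mathbb E|e|^2\le2v+Ku$, and $\Pi P_*=0$ implies $\vartheta\le|M||\Pi|^2\sum_{j>k}q_j$. ∎
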